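# LIMITS OF LINEAR FORMULATIONS FOR NETWORK INTERDICTION

Claude

*Autonomous unpublished manuscript*

**Abstract**—The standard integer program for maximum flow interdiction with budget $R$ has an LP relaxation whose integrality gap is at most $R+1$. This paper shows that, in the worst case, no linear relaxation of moderate size does substantially better if it is chosen before the arc capacities are known. For every $\varepsilon>0$ there are $\delta>0$ and networks with $m$ arcs and budget $R\ge 2^{m^\delta}$ on which every such relaxation with at most $R^{\log R}$ inequalities has gap at least $R^{1-\varepsilon}$. Auxiliary variables and arbitrary coefficients are allowed. The gap is thus exponential in a power of $m$, although a simple polynomial algorithm comes within a factor $m$ of the optimum. When every arc requires one unit of resource, a gap of $m^{1-\varepsilon}$ is proved for relaxations with at most $2^{m^\delta}$ inequalities. Neither bound uses a complexity assumption, and neither gap exponent can exceed 1. The first bound also holds for undirected networks and for partial interdiction.

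**Keywords:** Network interdiction, maximum flow, integer programming, integrality gap, extended formulation, valid inequality

## 1. INTRODUCTION

An interdictor with $R$ units of resource breaks arcs of a capacitated network so that the remaining maximum $s$-$t$ flow is as small as possible. Wood [1] formulated this problem as an integer program, which is still the usual route to exact solutions. Since branch-and-bound depends on the quality of the LP relaxation, that paper also began the search for stronger formulations. We determine how far such a search can go in the worst case.

**PROBLEM 1.** A network, the resource needed to break each arc, and the budget $R$ are given. Write down a linear system, using any helpful auxiliary variables and valid inequalities, whose LP bound is within a factor $\rho$ of the optimum for every vector of arc capacities. How small can $\rho$ be if the system has moderate size?

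Wood's relaxation achieves $\rho=R+1$, and there are two reasons to expect much better. First, on a two-node network the problem is a minimum knapsack problem. The natural relaxation is again off by a factor of order $R$, but knapsack cover inequalities reduce this to 2 [2], and a formulation of quasi-polynomial size achieves $2+\varepsilon$ [3]. Second, known approximation ratios do not depend on $R$. Chestnut and Zenklusen [4] obtain $2(|N|-1)$ on undirected networks with node set $N$. On directed networks with $m$ arcs, one can find the least threshold such that the arcs with capacity above it can be cut within the budget. This gives ratio $m$.

We prove that $R+1$ is nevertheless essentially the answer. There are networks with $R\ge2^{m^\delta}$ on which every system of at most $R^{\log R}$ inequalities has $\rho\ge R^{1-\varepsilon}$. This covers all formulations of polynomial or pseudo-polynomial size, even after every knapsack inequality has been added. When each arc requires one unit of resource, systems of at most $2^{m^\delta}$ inequalities can be forced to have $\rho\ge m^{1-\varepsilon}$. As is usual for extended formulations, the system may depend on everything except the objective, which here is the capacity vector.

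The closest earlier result is that of Altner, Ergun and Uhan [5]. They show that Wood's relaxation has gap $\Omega(|N|^{1-\varepsilon})$ even after two particular families of inequalities are added. That leaves open every other family and every reformulation. Hardness of approximation, such as the reduction from densest $k$-subgraph in [4], cannot explain a gap larger than $m$, since ratio $m$ is attainable.

Bounds for arbitrary linear systems rest on the factorization method of Yannakakis [6], adapted to approximation in [7]. The general theorem of Kothari, Meka and Raghavendra [8] treats margins that are inverse polynomial, whereas ours are exponentially small. Very small margins are studied in connection with monotone computation in [9,10], and [11] gives exponential bounds for circuits of linear programs that separate cliques from colorings. The separation underlying our networks is easy: one minimum cut computation decides whether the flow can be stopped completely. Only the margin by which a linear program can certify the answer is at issue.

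Two ingredients of the proof are adapted from earlier work. The layered system of Section 3 is a version of the sink-of-DAG principle, for which Göös et al. [12] showed that low-degree Sherali–Adams proofs need exponentially large coefficients. Their argument gains a constant factor per stage. We construct an explicit signed measure that gains almost the whole factor by which the budget grows. The rectangle lemma of Section 5 follows the method of [8,13], modified to handle a sparse incidence relation. The link between the two, a way to embed the layered system in a cut problem with a single budget, appears to be new.

Section 2 fixes notation and proves the upper bound. Sections 3 and 4 construct the networks, and Section 5 proves the lower bound. We then treat several variants of the model, give a small numerical example, and close with some open questions.

## 2. DEFINITIONS AND NOTATION

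$G=(N,A)$ is a directed network with $m$ arcs, source $s$ and sink $t$. Arc $(i,j)$ has capacity $u_{ij}\ge0$, and breaking it requires a positive integer amount $r_{ij}$ of resource. The budget $R$ is a positive integer. Logarithms are to base 2. We keep the model names of [1].

**MODEL 1D**

$$
\begin{aligned}
z^*(u)=\min\ & \sum_{(i,j)\in A}u_{ij}\beta_{ij},\\
\text{s.t. }\ &\alpha_i-\alpha_j+\beta_{ij}+\gamma_{ij}\ge0,\qquad\forall (i,j)\in A,\\
&\alpha_s=0,\quad \alpha_t=1,\\
&\sum_{(i,j)\in A}r_{ij}\gamma_{ij}\le R,\\
&\text{all variables}\in\{0,1\}.
\end{aligned}
$$

The vector $\alpha$ describes a cut, and $(i,j)$ is a *forward* arc if $\alpha_i=0$ and $\alpha_j=1$. Broken arcs have $\gamma_{ij}=1$. A feasible solution is *standard* if $\beta+\gamma$ is the incidence vector of the forward arcs. Some optimal solution is always standard, and $z^*(u)$ is the least maximum flow that the interdictor can leave [1].

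A *relaxation* for $(G,r,R)$ is a polyhedron $Q$ in the variables $(\alpha,\beta,\gamma)$, and any number of auxiliary variables, whose projection contains every standard solution. Its *size* is the number of inequalities describing it. Equations are not counted, and coefficients are arbitrary real numbers. Let $z_Q(u)$ be the infimum of $u\cdot\beta$ over $Q$. The *gap* of $Q$ is the least $\rho$ such that $z^*(u)\le\rho z_Q(u)$ for all $u\ge0$, and is infinite if there is no such $\rho$.

Zero and fractional capacities are only a convenience. Since $z_Q$ is an infimum of linear functions, a sufficiently small increase in all capacities raises it by an arbitrarily small amount and does not lower $z^*$. After scaling, the gap is therefore the same over positive integer capacities.

The upper bound follows from the Lagrangian argument of Burch et al. [14].

**PROPOSITION 1.** *The LP relaxation of Model 1D has gap at most $R+1$.*

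**PROOF.** Put $\lambda=z^*(u)/(R+1)$ and $c_{ij}=\min\{u_{ij},\lambda r_{ij}\}$. In any cut, consider the forward arcs with $\lambda r_{ij}<u_{ij}$. Either they require at least $R+1$ units of resource, or they can all be broken, in which case the other forward arcs have total capacity at least $z^*(u)$. In both cases the cut has $c$-capacity at least $z^*(u)$.

If $(\alpha,\beta,\gamma)$ is feasible for the LP relaxation, then $(\alpha,\beta+\gamma)$ is feasible for the minimum cut LP. Hence
$$z^*(u)\le c\cdot(\beta+\gamma)\le u\cdot\beta+\lambda R,$$
which gives $u\cdot\beta\ge z^*(u)/(R+1)$. ■

We write $(x)_k=x(x-1)\cdots(x-k+1)$. For a signed measure $\mu$ on a finite set, $\mu(f)=\sum_x\mu(x)f(x)$ and $\|\mu\|=\sum_x|\mu(x)|$.

## 3. A LAYERED SYSTEM

In this section we describe a system in which every configuration has a defect. We then construct a signed measure that is nonnegative on local events but under which defects are very rare.

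Let $d$, $L$ and $W$ be positive integers. There are $L$ *levels*. Each level has $4d+2$ *layers*, and each layer has $W$ *junctions*, numbered $1,\dots,W$. The total number of junctions is $n=L(4d+2)W$.

Each junction has $W$ *inlets* and $W$ *outlets*, called its *ports*. Outlet $v$ of junction $i$ is *linked* to inlet $i$ of junction $v$ in the next layer. The last layer of one level is followed by the first layer of the next, and the last layer of level $L$ is called the *final* layer. Inlet 1 of junction 1 in the first layer of level 1 is the *root inlet*.

All ports in level $\ell$ have weight $W^\ell$, except that the inlets of its first layer have weight $W^{\ell-1}$. Linked ports thus have equal weights, and the root inlet has weight 1.

A *state* of a junction says which of its ports are on. In the *idle* state none is on. In an *active* state exactly one outlet is on. If the junction is in the first layer of a level, all its inlets are on as well, and otherwise exactly one inlet is on. A junction has at most $W^2+1$ states, and in each of them

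$$\text{weight of the inlets that are on}=\text{weight of the outlets that are on}.\tag{1}$$

A *configuration* $\sigma$ assigns a state $\sigma_j$ to each junction $j$. Its *defects* are

- each outlet that is on while its linked inlet is off,
- each outlet of the final layer that is on, and
- the root inlet, if it is off.

Let $\Delta(\sigma)$ be the number of defects. Following the ports that are on from the root inlet shows that $\Delta(\sigma)\ge1$. A function of $\sigma$ is *local* if it is nonnegative and depends on at most $2d$ junctions.

**LEMMA 1.** *Let $\tau$ be an integer with $\tau\ge\max\{5,2d+2\}$ and $4d\tau\le W$, and put $\theta=2/(\tau-1)$. There is a signed measure $\mu$ on configurations such that $\mu(f)\ge0$ for every local function $f$, and*
$$\mu(1)\ge1,\qquad \|\mu\|\le4^{d+1},\qquad \mu(\Delta)=\tau\theta^L .$$

**PROOF.** Choose, independently and uniformly, a bijection between every two consecutive layers of the same level, and numbers $e_2,\dots,e_{L+1}\in\{1,\dots,W\}$. Put $e_1=1$. The bijections divide each level into $W$ disjoint *tracks*. The *entry track* of level $\ell$ is the one that begins at junction $e_\ell$.

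To *open $c$ tracks* in level $\ell$, take the entry track and $c-1$ others chosen uniformly. The junctions on these tracks become active, with the ports along each track on. In the first layer all their inlets are on, and in the last layer their outlet $e_{\ell+1}$ is on. The other junctions of the level are idle.

Let $\mu_{\ell,c}$ be the distribution obtained by opening $\tau$ tracks in each level before $\ell$, opening $c$ tracks in level $\ell$, and leaving all later levels idle. The only defects are then $c$ outlets in the last layer of level $\ell$, so $\mu_{\ell,c}(\Delta)=c$. Define

$$\mu_\ell=\sum_{c=1}^{2d+1}(-1)^{c-1}\binom{2d+1}{c}\mu_{\ell,c}\quad(\ell\le L),\qquad \mu_{L+1}=\mu_{L,\tau},\qquad \mu=\sum_{\ell=1}^{L+1}\theta^{\ell-1}\mu_\ell .$$

The alternating sum extrapolates to $c=0$. That is, if $\mu_{\ell,c}(f)$ is a polynomial in $c$ of degree at most $2d$, then $\mu_\ell(f)$ is its value at 0. Hence $\mu_\ell(1)=1$ and $\mu_\ell(\Delta)=0$ for $\ell\le L$. Since $\|\mu_\ell\|\le2^{2d+1}$ and $\theta\le1/2$, the three displayed assertions of the lemma follow.

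It remains to show that $\mu(E)\ge0$ whenever the event $E$ prescribes the states of at most $2d$ junctions. We claim that, for $\ell\le L$,

$$\mu_\ell(E)<0\quad\text{implies}\quad\mu_\ell(E)+\theta\mu_{\ell+1}(E)\ge0.\tag{2}$$

This suffices. The measure $\mu_{L+1}$ is nonnegative, and (2) pairs each negative term of $\mu(E)$ with the next term, which must be positive. These pairs are disjoint.

If $E$ prescribes an active junction beyond level $\ell$, then $\mu_\ell(E)=0$, so assume that it does not. Condition on the bijections, the numbers $e_i$ and the open tracks of the earlier levels, and call this information $\omega$. Given $\omega$, either $E$ is impossible, or it says that $k$ specified tracks of level $\ell$ are open and $k'$ are closed. None of these is the entry track, and $k+k'\le2d$. The conditional probability of $E$ is therefore zero or

$$\varphi_\omega(c)=\frac{(c-1)_k\,(W-c)_{k'}}{(W-1)_{k+k'}}.\tag{3}$$

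Put $\varphi_\omega=0$ in the impossible case. Then $\mu_\ell(E)$ is the average of $\varphi_\omega(0)$. There are two cases.

(a) *$E$ prescribes an active junction in the last layer of level $\ell$.* The level has $4d+2$ layers, so two consecutive layers contain no prescribed junction, and they precede the last layer. Because of the bijection between them, the active junctions of the second form a uniform $c$-subset, independent of the states of all junctions before the two layers.

Thus $\mu_{\ell,c}(E)=F_1(c)F_2(c)$, where $F_1$ and $F_2$ are the probabilities of the prescriptions before and after these layers. As in (3), both are polynomials, and their degrees sum to at most $2d$. Moreover, $F_2$ is an average of terms that are zero or of the form $(c)_k(W-c)_{k'}/(W)_{k+k'}$ with $k\ge1$. Hence $F_2(0)=0$ and $\mu_\ell(E)=0$.

(b) *$E$ prescribes no such junction.* We first check that $\mu_{\ell+1}(E)=\mu_{\ell,\tau}(E)$. For $\ell=L$ this is the definition. For $\ell<L$, the prescriptions in levels up to $\ell$ do not involve $e_{\ell+1}$. Therefore $\mu_{\ell+1,c}(E)=\mu_{\ell,\tau}(E)F(c)$, where $F(c)$ is the probability that the prescribed junctions of level $\ell+1$ are idle. Since $e_{\ell+1}$ is uniform, $F$ is an average of terms $(W-c)_{k'}/(W)_{k'}$, and $F(0)=1$.

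So $\mu_{\ell+1}(E)$ is the average of the nonnegative numbers $\varphi_\omega(\tau)$. If $\varphi_\omega(0)<0$, then $k$ is odd, so $1\le k\le\tau-2$, and

$$\frac{\varphi_\omega(\tau)}{|\varphi_\omega(0)|}=\binom{\tau-1}{k}\frac{(W-\tau)_{k'}}{(W)_{k'}}\ge(\tau-1)\Big(1-\frac{k'\tau}{W}\Big)\ge\frac1\theta .$$

The first inequality is the union bound for a random $\tau$-subset avoiding $k'$ given elements. Thus $\varphi_\omega(0)+\theta\varphi_\omega(\tau)\ge0$ for every $\omega$, and averaging proves (2). ■

## 4. THE NETWORKS

We now turn the layered system into an interdiction problem. A capacity vector $u^a$ and a solution $b$ will jointly determine a configuration, and the objective value will count its defects.

The network contains many copies of each junction, and the capacities select one of them. The difficulty is that the budget applies to all copies at once, so the capacities must also neutralize the copies that are not selected. Property (i) below makes this possible.

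**LEMMA 2.** *For positive integers $n$ and $S$ there are an abelian group $\Gamma$ of order $O((nS)^4)$ and disjoint nonempty subsets $P_1,\dots,P_S$, with union $P$, such that*

*(i) every nonzero element of $\Gamma$ is a difference of two elements of $P$ in at most one way, and*

*(ii) the average of any nontrivial character of $\Gamma$ over any $P_i$ has modulus at most $\lambda=1/(2^{16}n)$.*

**PROOF.** Let $5^e$ be the least power of 5 that is at least $S$. Let $q$ be the least power of 5 with $\sqrt q\ge4\cdot5^e/\lambda$, and put $\Gamma=\mathbb F_q^2$. Fix a surjective $\mathbb F_5$-linear map $\pi:\mathbb F_q\to\mathbb F_5^e$, identify $1,\dots,S$ with distinct elements of $\mathbb F_5^e$, and put
$$P_i=\{(x,x^2):\pi(x^3)=i\}.$$
If $x\ne x'$, then $x-x'$ and $x^2-x'^2$ determine $x$ and $x'$. This proves (i).

Let $\psi$ be a nontrivial additive character of $\mathbb F_q$. Weil's bound [15, Theorem 5.38] states that $|\sum_x\psi(f(x))|\le(\deg f-1)\sqrt q$ for every polynomial $f$ whose degree is positive and prime to $q$.

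The indicator of $\pi(x^3)=i$ is an average of $5^e$ functions, each a unimodular multiple of $\psi(c_3x^3)$. One of them is the constant 1, and the others have $c_3\ne0$. Hence
$$|P_i|\ge q/5^e-2\sqrt q\ge q/(2\cdot5^e).$$
On $P_i$, a nontrivial character of $\Gamma$ has the form $\psi(c_1x+c_2x^2)$ with $(c_1,c_2)\ne(0,0)$. By the same expansion, its sum over $P_i$ has modulus at most $2\sqrt q$. Dividing gives (ii). ■

Apply Lemma 2 with $n$ the number of junctions and $S=W^2+1$. Number the states of each junction by distinct integers from $1,\dots,S$. For $x\in\Gamma$, let $\mathrm{st}_j(x)$ be state $i$ of junction $j$ if $x\in P_i$ and $j$ has a state numbered $i$. Otherwise let $\mathrm{st}_j(x)$ be the idle state.

**The network.** For each junction $j$ and each $g\in\Gamma$ make a *copy* $(j,g)$, with one node for each port. Add $s$, $t$ and two kinds of arcs.

- *Outer arcs* go from $s$ to every outlet node and from every inlet node to $t$. The resource required is the weight of the port.
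- *Inner arcs* go from every outlet node to every inlet node, from every outlet node to $t$, and from $s$ to every inlet node. Each requires $W^L$ units.

The budget $R$ is the total weight of the outlet nodes.

**The solutions.** For $b\in\Gamma^n$, give copy $(j,g)$ the state $\mathrm{st}_j(g+b_j)$. Place the ports that are on at the $s$ side of the cut, and all other ports at the $t$ side. Break the forward outer arcs and nothing else.

This consumes the weight of the outlets that are off plus the weight of the inlets that are on. By (1), that is exactly $R$. We obtain a standard solution $(\alpha^b,\beta^b,\gamma^b)$. Each coordinate of $\alpha^b$ and $\gamma^b$ depends on at most one $b_j$.

**The capacities.** For $a\in\Gamma^n$, call the copies $(j,a_j)$ *selected*. If $g\ne a_j$, then by Lemma 2(i) at most one $x\in\Gamma$ has both $a_j+x\in P$ and $g+x\in P$. Define the *predicted state* of $(j,g)$ to be $\mathrm{st}_j(g+x)$ if this $x$ exists, and idle otherwise. It depends only on $a$. Moreover,

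$$\text{if }a_j+b_j\in P,\text{ then solution }b\text{ gives }(j,g)\text{ its predicted state or the idle state.}\tag{4}$$

The vector $u^a$ is 1 on all outer arcs and on the following inner arcs, and is 0 elsewhere:

(a) within the selected copies, the arc from each outlet to its linked inlet, the arc from each outlet of the final layer to $t$, and the arc from $s$ to the root inlet;

(b) within each unselected copy, the arcs from the outlet that is on in the predicted state to the inlets that are on in that state, and the arcs from all other outlets to $t$.

Write $H(a,b)=u^a\cdot\beta^b$.

**LEMMA 3.** *For every $a$ we have $z^*(u^a)\ge1$. If $\sigma$ is a configuration and $a_j+b_j\in P_{\sigma_j}$ for all $j$, then $H(a,b)=\Delta(\sigma)$.*

**PROOF.** We construct an $s$-$t$ flow of value $R+1$ that uses only arcs with $u^a_{ij}=1$ and carries at most $r_{ij}$ on arc $(i,j)$. Any set of arcs that meets all $s$-$t$ paths of positive capacity then requires at least $R+1$ units of resource, which proves the first statement.

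Send from $s$ to each outlet node an amount equal to its weight. In a selected copy, this amount continues through the linked inlet to $t$, or directly to $t$ from the final layer. In an unselected copy, the outlet that is on in the predicted state, if there is one, distributes its amount among the inlets that are on. These can pass it to $t$ by (1). The other outlets send their amounts directly to $t$. Finally, send one more unit from $s$ through the selected root inlet to $t$. No inner arc carries more than $W^L$.

For the second statement, $H(a,b)$ counts the forward arcs of types (a) and (b). By (4), no arc of type (b) is forward. The selected copies have states $\sigma_j$, so the forward arcs of type (a) correspond exactly to the defects of $\sigma$. ■

## 5. A LOWER BOUND FOR ALL RELAXATIONS

A small relaxation with a good bound would express $H$, minus a constant, as a short sum of nonnegative products. We show that each such product is almost nonnegative under the measure of Lemma 1, which forces the constant to be tiny.

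For a configuration $\sigma$, let $\nu_\sigma$ be the following distribution on pairs $(a,b)$. Independently for each $j$, choose $a_j$ uniformly in $\Gamma$, and choose $a_j+b_j$ uniformly in $P_{\sigma_j}$. Write $\nu_{\sigma_j}$ for the distribution of $(a_j,b_j)$. Both of its marginals are uniform.

**LEMMA 4.** *For any $X,Y\subseteq\Gamma^n$ there is a sum $J$ of local functions such that $|\nu_\sigma(X\times Y)-J(\sigma)|\le16^{-d}$ for all $\sigma$.*

**PROOF.** Assume that $X$ and $Y$ are nonempty. Put $M=|\Gamma|$ and $\Lambda=2^{12}$.

A *block* is a nonempty product $X'\times Y'$ together with a set $I$ of coordinates on which $X'$ and $Y'$ are both constant. Its *density* and *weight* are
$$\rho=\frac{|X'||Y'|}{M^{2(n-|I|)}}\le1,\qquad w(\sigma)=\prod_{j\in I}\nu_{\sigma_j}(a_j,b_j),$$
where $a_j,b_j$ are the constant values. The block is *flat* if, for every nonempty $T$ disjoint from $I$, no value on $T$ is taken by more than a fraction $(\Lambda/M)^{|T|}$ of $X'$ or of $Y'$.

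Begin with the block $X\times Y$ and $I=\emptyset$. If a block is not flat, choose a set $T$ that witnesses this. Let $f>(\Lambda/M)^{|T|}$ be the largest fraction of $X'$ or $Y'$ that takes a single value on $T$. By symmetry, suppose that it is attained by $X''\subseteq X'$.

Split $X''\times Y'$ according to the value of $Y'$ on $T$, giving blocks with fixed set $I\cup T$. Keep $(X'\setminus X'')\times Y'$, if nonempty, as a block with fixed set $I$. Each new block has a larger fixed set or fewer elements, so the process ends with a partition into flat blocks. The partition does not depend on $\sigma$.

For fixed $\sigma$, give each block the potential $\Phi=w\rho^{1/4}16^{|I|}$. In a split, each block with fixed set $I\cup T$ has density at most $\rho(fM^{|T|})^2$, by the maximality of $f$. Their weights sum to at most $wM^{-|T|}$, because the marginals are uniform. Their potentials therefore sum to at most
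$$\Phi\,M^{-|T|}(fM^{|T|})^{1/2}16^{|T|}=\Phi f\,(fM^{|T|})^{-1/2}16^{|T|}\le\Phi f/4 .$$
The remaining block has potential $\Phi(1-f)^{1/4}\le\Phi(1-f/4)$. The total potential thus never increases. Since $\rho\le\rho^{1/4}$, the final blocks satisfy

$$\sum w(\sigma)\,\rho\,16^{|I|}\le1.\tag{5}$$

Now write $M^2\nu_{\sigma_j}=1+K_{\sigma_j}$. Expanding in characters and using Lemma 2(ii), the kernel $K_{\sigma_j}$ has operator norm at most $\lambda$ on $L^2(\Gamma)$ with the uniform probability measure. For a flat block,

$$\nu_\sigma(X'\times Y')=w(\sigma)\rho\sum_{T\cap I=\emptyset}h_T(\sigma),\qquad h_T(\sigma)=\mathop{\mathbb E}_{a\in X',\,b\in Y'}\ \prod_{j\in T}K_{\sigma_j}(a_j,b_j).$$

Here $h_\emptyset=1$, and $h_T$ depends only on the junctions in $T$. The projections of $X'$ and $Y'$ on $T$ have probability densities bounded by $\Lambda^{|T|}$, and hence $L^2$ norms at most $\Lambda^{|T|/2}$. Therefore
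$$|h_T|\le\eta_T:=(\Lambda\lambda)^{|T|}=(16n)^{-|T|}.$$
The numbers $\eta_T$ sum to at most $1/15$ over $T\ne\emptyset$, and to at most $16^{-d}/15$ over $|T|>d$.

Define $J$ by keeping the blocks with $|I|\le d$ and, within them, the terms with $|T|\le d$. By (5), the omitted blocks contribute at most $(16/15)16^{-d-1}$, and the omitted terms at most $16^{-d}/15$. Each retained block contributes
$$w\rho\Big(1-\sum_{0<|T|\le d}\eta_T\Big)+\sum_{0<|T|\le d}w\rho\,(\eta_T+h_T),$$
and every term here is local. ■

We now fix the parameters. Let $p\ge3$ be a fixed integer, let $d$ be sufficiently large in terms of $p$, and take

$$W=d^p,\qquad \tau=\lfloor W/(4d)\rfloor,\qquad 1\le L\le d^{1/3}.$$

The hypotheses of Lemma 1 hold, and $\theta\le d^2/W=W^{-1+2/p}$. Also $n\le W^2$ and $|\Gamma|=O(W^{16})$, so the network has $O(W^{19})$ nodes. Consequently

$$m=O(W^{38}),\qquad m\le W^{39},\qquad W^L\le R\le W^{L+20}.\tag{6}$$

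**LEMMA 5.** *Suppose that $\kappa\ge0$ and that $H(a,b)-\kappa$ is a sum of at most $2^{d+1}$ products $X_i(a)Y_i(b)$ of nonnegative functions. Then $\kappa\le W^{1-(1-2/p)L}$.*

**PROOF.** For a function $F(a,b)$, define $\mathcal L(F)=\sum_\sigma\mu(\sigma)\,\mathbb E_{\nu_\sigma}F$. Lemmas 1 and 3 give $\mathcal L(H)=\tau\theta^L$ and $\mathcal L(1)\ge1$. By Lemmas 1 and 4, the value of $\mathcal L$ on the indicator of any product set is at least $-4^{d+1}16^{-d}=-4^{1-d}$.

Each product $X_iY_i$ is at most $H\le m$ everywhere. Expanding $X_i$ and $Y_i$ in their level sets writes the product as $\max X_i\cdot\max Y_i$ times a convex combination of indicators of product sets. Hence $\mathcal L(X_iY_i)\ge-m4^{1-d}$, and

$$\kappa\le\kappa\mathcal L(1)\le\tau\theta^L+8m\,2^{-d}.$$

The first term is at most $\tfrac14W^{1-(1-2/p)L}$. The second is at most $\tfrac12W^{-L}$ for large $d$, because $\log(mW^L)=O(d^{1/3}\log d)$. ■

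The next lemma is stated so that it also applies to the variants in Section 6.

**LEMMA 6.** *Suppose that an interdiction model has standard solutions indexed by $b\in\Gamma^n$ and capacity vectors indexed by $a\in\Gamma^n$. Suppose that solution $b$ has objective value $H(a,b)$ under vector $a$, and that the optimum under each of these vectors is at least $1/2$. Then every relaxation of size at most $2^d$ has gap at least $W^{(1-2/p)L-2}$.*

*If each coordinate of $\alpha^b$ and $\gamma^b$ depends on at most one $b_j$, then inequalities involving only $\alpha$ and $\gamma$ need not be counted in the size.*

**PROOF.** Let $\kappa$ be the least value of $z_Q$ on the given capacity vectors. If $\kappa\le0$, the gap is infinite, so assume $\kappa>0$. For each $a$, LP duality expresses the objective minus $\kappa$, on $Q$, as a nonnegative combination of the constant 1 and the slacks of the inequalities of $Q$. Fix a point of $Q$ above each solution $b$, and evaluate at these points. This writes $H(a,b)-\kappa$ as a sum of at most $2^d+1$ nonnegative products.

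Under the additional hypothesis, the slack of an inequality in $\alpha$ and $\gamma$ alone has the form $\sum_jf_j(b_j)$. It is nonnegative for all $b$, so $\sum_j\min f_j\ge0$. It is therefore a nonnegative combination of 1 and the $n|\Gamma|$ indicators of the events $b_j=g$. All such inequalities together add at most $n|\Gamma|<2^d$ products.

In either case Lemma 5 applies. The gap is at least $1/(2\kappa)\ge W^{(1-2/p)L-2}$. ■

For $0<\varepsilon<1$ we take $p=\lceil4/\varepsilon\rceil$. Then

$$W^{(1-2/p)L-2}\ge\big(W^{L+60}\big)^{1-\varepsilon}\qquad\text{whenever }L\ge124/\varepsilon.\tag{7}$$

**THEOREM 1.** *For every $0<\varepsilon<1$ there are $\delta>0$ and infinitely many directed networks, with $m$ arcs and budget $R\ge2^{m^\delta}$, on which every relaxation of Model 1D of size at most $R^{\log R}$ has gap at least $R^{1-\varepsilon}$. The gap is attained with capacities in $\{0,1\}$. The conclusion holds even if inequalities involving only $\alpha$ and $\gamma$ are not counted in the size.*

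**PROOF.** Take the network of Section 4 with $L=\lfloor d^{1/3}\rfloor$ and $d$ large. By (6), $R\ge2^{d^{1/3}}$ and $m\le d^{39p}$, so $R\ge2^{m^\delta}$ for $\delta=1/(117p)$. Since $\log R=O(d^{1/3}\log d)$, we also have $R^{\log R}\le2^d$. The network satisfies both hypotheses of Lemma 6, by Lemma 3 and the construction of the solutions. The bound on the gap now follows from (6) and (7). ■

Together with Proposition 1, this answers Problem 1 in the worst case, up to a factor $R^\varepsilon$.

## 6. EXTENSIONS AND VARIANTS

The matrix $H$ can be reproduced in several other models of [1]. In each case it is enough to check the hypotheses of Lemma 6.

### 6.1. Cardinality Constraint

Model 1DC is Model 1D with all $r_{ij}=1$. We may assume $R<m$, so Proposition 1 bounds the gap of its LP relaxation by $m$.

**THEOREM 2.** *For every $0<\varepsilon<1$ there are $\delta>0$ and infinitely many directed networks with $m$ arcs, parallel arcs being allowed, on which every relaxation of Model 1DC of size at most $2^{m^\delta}$ has gap at least $m^{1-\varepsilon}$. Inequalities involving only $\alpha$ and $\gamma$ need not be counted.*

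**PROOF.** Take the network of Section 4 with the constant $L=\lceil124/\varepsilon\rceil$. Replace each outer arc $(i,j)$ by $r_{ij}$ parallel arcs of capacity 1. Replace each inner arc by $2R$ parallel arcs of capacity $u^a_{ij}/(2R)$. Solution $b$ keeps its cut and breaks every replacement of a forward outer arc. It breaks exactly $R$ arcs and has objective value $H(a,b)$.

Suppose that at most $R$ arcs are broken. The original outer arcs whose replacements are all broken require at most $R$ units of resource in total. By Lemma 3, some $s$-$t$ path of positive capacity in the original network avoids them. Every bundle along that path retains capacity at least $1/2$, so the optimum is at least $1/2$.

By (6), the new network has at most $W^{L+60}=d^{p(L+60)}$ arcs. Lemma 6 and (7) give the theorem with $\delta=1/(p(L+60))$. ■

### 6.2. Partial Arc Interdiction

In Model 1P, the variables $\beta$ and $\gamma$ are continuous: spending a fraction of $r_{ij}$ removes the same fraction of $u_{ij}$. A relaxation must still contain the integer standard solutions, and its gap is measured against the optimum of Model 1P.

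**COROLLARY 1.** *Theorem 1 holds for Model 1P, with nonnegative integer capacities in place of capacities in $\{0,1\}$.*

**PROOF.** Let each inner arc require $2R$ units of resource, and give each outer arc capacity $r_{ij}$. The solutions $b$ and their objective values are unchanged. If a cut has a forward inner arc of capacity 1, that arc retains capacity at least $1/2$. Otherwise, by Lemma 3, the forward outer arcs require at least $R+1$ units of resource, and they retain capacity at least 1. Lemma 6 applies as before. ■

### 6.3. Undirected Networks

Model 1U adds the constraint $\alpha_j-\alpha_i+\beta_{ij}+\gamma_{ij}\ge0$ for each edge. In a standard solution, $\beta+\gamma$ is the incidence vector of the edges crossing the cut.

**COROLLARY 2.** *Theorem 1 holds for Model 1U on undirected networks, with parallel edges allowed and with all inequalities counted in the size.*

**PROOF.** Ignore the directions of the outer arcs. For each inner arc $(i,j)$, introduce a node $v$. Replace the arc by an edge $\{i,v\}$ of capacity $u^a_{ij}$ and three *auxiliary* edges $\{v,j\}$, $\{s,j\}$ and $\{v,t\}$ of capacity 1. All four edges require $W^L$ units of resource. Increase the budget by $W^L$ for each inner arc, to a total $R'\le W^{L+40}$.

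The number of these three auxiliary edges that cross a cut is
$$|\alpha_v-\alpha_j|+\alpha_j+(1-\alpha_v)=1+2\max\{0,\alpha_j-\alpha_v\}.$$
Extend solution $b$ by $\alpha_v=\max\{\alpha_i,\alpha_j\}$, and break the crossing outer and auxiliary edges. This uses exactly $R'$ units. The edge $\{i,v\}$ crosses exactly when $(i,j)$ was forward, so the objective value is $H(a,b)$.

In an arbitrary cut, at least one of the three auxiliary edges crosses. If $(i,j)$ is forward and $u^a_{ij}=1$, then at least two of the four edges cross, and all four have capacity 1. By Lemma 3, the crossing edges of capacity 1 therefore require at least $R'+1$ units in total, so the optimum is at least 1. The network has at most $4m\le W^{39}$ edges, and the proof of Theorem 1 applies. ■

The proof of Proposition 1 carries over to Model 1U. Its bound also holds for Model 1P, which has the same LP relaxation as Model 1D and no larger an optimum. Both corollaries are therefore tight in the same sense as Theorem 1.

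### 6.4. Valid Inequalities

Knapsack inequalities, including the Type II inequalities of [1], involve only $\gamma$. Theorem 1 allows all of them at no cost in size.

The Type I inequalities of [1] state that
$$(k-R)\alpha_i+\sum_{e\in A'}\beta_e\ge k-R$$
whenever $A'$ consists of $k>R$ arc-disjoint paths from $i$ to $t$. For fixed $i$ and $k$, the strongest of these is found by a minimum cost flow computation with costs $\beta$. LP duality then expresses the whole family with $O(m)$ inequalities and some auxiliary variables. Theorem 2 consequently covers all Type I inequalities at once.

Both theorems also cover $m^{\delta'}$ rounds of the Sherali–Adams procedure, for a suitable $\delta'>0$. They do not cover cuts derived from the objective, or the cutset reformulation of [1], whose coefficients depend on the capacities. This restriction is necessary. With capacities in $\{0,1\}$, rounding a positive LP bound up to the next integer already brings it within a factor $m$ of the optimum.

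## 7. A NUMERICAL EXAMPLE

The networks of Section 4 are too large to display, but the measure of Lemma 1 is easy to illustrate. Take $d=1$, $W=400$, $\tau=100$ and $L=5$, so that $\theta=2/99$.

Let $E$ be the event that junction 2 in the first layer of level 1 is active. With $c$ tracks open in that level, its probability is $(c-1)/399$. Extrapolation to $c=0$ gives $\mu_1(E)=-1/399$, so $\mu_1$ alone is exposed by inspecting a single junction. However, $\mu_2(E)=99/399$, and adding $\theta\mu_2$ repairs the sign. The correction is needed with a coefficient of only about $1/50$, and the same is true at each later level.

Defects are counted only by the last measure $\mu_6$. Hence
$$\mu(\Delta)=100\,(2/99)^5\approx3.4\times10^{-7},$$
although every configuration has a defect. Here each level multiplies the weights by 400 and divides $\mu(\Delta)$ by about 50. When $W$ is a high power of $d$, these two factors have nearly the same logarithm, which produces the exponent $1-\varepsilon$.

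## 8. CONCLUSIONS

Among linear relaxations of size at most $R^{\log R}$ that are chosen before the capacities are known, Wood's original relaxation has the best possible worst-case gap, up to a factor $R^\varepsilon$. For general resource requirements, that gap is exponential in a power of the network size, and so far exceeds the ratio of simple polynomial algorithms. With a cardinality constraint, the gap remains nearly linear in the number of arcs for sizes up to $2^{m^\delta}$. A substantially better guarantee on all networks must therefore come from a larger or nonlinear formulation, or must use the capacities.

Two questions remain. The exponent $\delta$ obtained here is small, and the true trade-off between size and gap is not known. Also, Lemma 4 concerns nonnegative factorizations only, so the argument does not settle whether semidefinite relaxations can do better.
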